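\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{result}{Result}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\No}{\mathsf{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\lx}{\lessapprox}
\newcommand{\oo}{\bar{o}(1)}
\newcommand{\LL}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Var}{Var}

\title{A Harmonic Threshold for Recovering Planted Clique Covers\\ of Arbitrary Sizes with the Lov\'asz Theta Function}
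\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take disjoint cliques of sizes $n_1,\dots,n_k$, with $N$ vertices in total, and join vertices of different cliques independently with probability $p$. Hou, Soh and Varvitsiotis showed that the Lov\'asz theta function recovers the cliques under a condition that forces $p=O(1/k^2)$. We show that for fixed $p$ recovery is governed by the harmonic sum $H=\sum_l 1/n_l$. The sizes are arbitrary, apart from the lower bound $\exp(c(\log\log N)^2)$. At $p=1/2$ there is a sharp threshold at $H=1$: below it the planted cover is the unique optimum, and above it the theta function is smaller than $k$. For every other $p$ the transition lies between two explicit values of $H$ that depend only on $p$. When the sizes are spread over many scales, it occurs exactly at $H=((1-p)/p)^2$. Along the way we prove that the weighted theta function of $G(N,1/2)$ is asymptotic to the Euclidean norm of any sufficiently diffuse weight vector. The case of equal weights is the recent theorem of Potechin and Xu.
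\end{abstract}

\noindent\emph{Keywords}: clique cover, planted coloring, Lov\'asz theta function, phase transition, positive semidefinite completion

\section{Introduction}

A clique cover of a graph is a partition of its vertices into cliques, or equivalently a proper coloring of its complement. Finding a smallest one is NP-hard, so one asks what the standard relaxations achieve when a cover has been planted. Hou, Soh and Varvitsiotis \cite{HSV} put this question to the Lov\'asz theta function. They stress that this relaxation takes no input besides the graph. It is told neither the number of cliques nor their sizes, and the sizes may differ widely. This leads to the question we study: \emph{for which lists of clique sizes does the theta function find the planted cover?}

\paragraph{Planted clique cover models.} Partition a set $\V$ of $N$ vertices into $C_1,\dots,C_k$, of sizes $n_1\le\dots\le n_k$. Make each $C_l$ a clique, and include every other pair as an edge independently with probability $p$. We keep $p\in(0,1)$ fixed and write
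\[
q=1-p,\qquad H=\sum_{l=1}^k\frac1{n_l}.
\]
The sizes may depend on $N$ in any way, provided that for some constant $c>0$
\begin{equation}\label{eq:size}
\log n_1\ge c(\log\log N)^2 .
\end{equation}
Some lower bound is needed. If $n_1$ is a small multiple of $\log N$, then some outside vertex is adjacent to all of $C_1$, and the cover is not unique. ``With high probability'' (w.h.p.) refers to the limit $N\to\infty$.

\paragraph{Lov\'asz theta function.} For $w\in\R^{\V}_{\ge0}$, the weighted theta function \cite{Lov,GLS} is
\begin{equation}\tag{P}\label{eq:P}
\lt(G,w)=\min\big\{t:\ tI+A-\sqrt w\sqrt w^{\,T}\succeq0,\ \ A=A^T \text{ supported on the edges of }G\big\}.
\end{equation}
The usual $\lt(G)$ is the case of unit weights. With $J$ the all-ones matrix, it also equals
\begin{equation}\tag{D}\label{eq:D}
\max\{\la J,Z\ra:\ Z\succeq 0,\ \tr Z=1,\ Z_{uv}=0\text{ for every edge }uv\}.
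\end{equation}
The planted cover gives the feasible point $t=k$, $A^\star=k\sum_l\one_{C_l}\one_{C_l}^T-kI$ of \eqref{eq:P} with unit weights. We say that $\lt$ \emph{recovers} the cover if this point is the unique optimum, and that $\lt$ \emph{fails} if $\lt(G)<k$. In the language of \cite{HSV}, the first event gives strong recovery and the second excludes even weak recovery.

\paragraph{Related work.} Recovery is proved in \cite{HSV} for $p<\min\{\frac14(n_kH)^{-2},\frac1{100}\}$. Since $n_kH\ge k$, this allows only boundedly many cliques of comparable sizes when $p$ is fixed. Experiments with $k$ cliques of size $k$ led its authors to conjecture a phase transition at which strong and weak recovery coincide.

For equal sizes, Coja-Oghlan \cite{CO}, following Feige and Kilian \cite{FK}, used semidefinite programming to color semirandom graphs with up to a constant times $\sqrt N$ planted classes. The guarantees for clustering relaxations in \cite{AV,CX} ask, at constant noise, for clusters of size $\Omega(\sqrt N)$. The sum $H$ appears as one factor in the estimates of \cite{AV}. Ailon, Chen and Xu \cite{ACX} reach smaller clusters by removing large ones and solving again. Sharp thresholds for semidefinite programs in block models are known at logarithmic degree with at most logarithmically many communities \cite{ABKK,HWX,PW,GFL}.

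For the unplanted random graph, Juh\'asz \cite{Juh} proved $\lt(G(N,p))\le(2+o(1))\sqrt{Nq/p}$. Feige and Grinberg \cite{FG} gave heuristic evidence for a smaller constant at $p=1/2$. Potechin and Xu \cite{PX} then proved $\lt(G(N,1/2))=(1+o(1))\sqrt N$, by an iterative construction with graph matrices and free independence. Their theorem concerns equal weights and the asymptotic optimal value. We need weights on many scales and exact optimality, and our proof is independent of theirs.

\paragraph{Recovery of planted clique covers of arbitrary sizes.} At density $1/2$ the threshold depends on the sizes through $H$ alone.

\begin{result}\label{res:half}
Let $p=1/2$, fix $\eps>0$, and assume \eqref{eq:size}. If $H\le1-\eps$, then w.h.p.\ $\lt$ recovers the planted cover. If $H\ge1+\eps$, then w.h.p.\ $\lt$ fails.
\end{result}

For $k$ cliques of size $n$, strong and weak recovery thus both end at $k=(1+o(1))n$. In general the smallest clique may be far smaller than $\sqrt N$, and far smaller than $k$.

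\begin{result}\label{res:p}
Fix $p\in(0,1)$ and $\eps>0$, and assume \eqref{eq:size}.
\begin{itemize}
\item[(i)] W.h.p.\ $\lt$ recovers the cover if $H\le(1-\eps)\frac{q^2}{1-q^2}$, and fails if $H\ge(1+\eps)\frac{1-p^2}{p^2}$.
\item[(ii)] Suppose that $\max_l l/n_l\to0$. Then w.h.p.\ $\lt$ recovers the cover if $H\le(1-\eps)(q/p)^2$, and fails if $H\ge(1+\eps)(q/p)^2$.
\end{itemize}
\end{result}

In the setting of (ii), if $H$ has a positive finite limit, both kinds of recovery have a phase transition at $p=1/(1+\sqrt H)$. For example, take the sizes $\lceil l\log l\rceil$ for $m<l\le m^a$. Then $H\to\log a$, and at $p=1/2$ the threshold is $a=e$. Here the cliques whose sizes lie within any bounded ratio of one another have harmonic sum $o(1)$, and would be recovered on their own. Failure is a cumulative effect of many scales. All our recovery statements survive the adversarial deletion of edges between cliques, because the certificates do.

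The failure statements come from a theorem about unplanted graphs. Call a sequence of vectors $w$ \emph{spread} if $\sup_{x>0}x^2\,|\{u:w_u\ge x\}|\to0$. We treat three cases together by setting
\begin{equation}\label{eq:kappa}
\kappa(p)=\begin{cases}
1&\text{(a) $p=1/2$ and $w$ arbitrary},\\
p/q&\text{(b) $p$ arbitrary and $w$ spread},\\
\sqrt{q^{-2}-1}&\text{(c) $p$ and $w$ arbitrary}.
\end{cases}
\end{equation}

\begin{result}\label{res:w}
Let $G\sim G(N,p)$, and let $w\ge0$ be a deterministic vector with $\|w\|_2=1$ and $\log(1/\|w\|_\infty)\ge c(\log\log N)^2$. In each case of \eqref{eq:kappa} and for every $\eps>0$, w.h.p.
\[
1/\kappa(p)-\eps\le\lt(G,w)\le\kappa(q)+\eps .
\]
In particular, $\lt(G,w)\to1$ in probability if $p=1/2$, and $\lt(G,w)\to q/p$ in probability if $w$ is spread.
\end{result}

\subsection{Proof Outline}

Let $\V$ be partitioned into \emph{blocks}. A \emph{cross} pair is a pair of vertices in different blocks. Let $w$ be a positive vector with constant value $w_C$ on each block $C$. A \emph{$t$-completion of $w$ in $G$} is a matrix $W\succeq0$ such that
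\begin{equation}\label{eq:completion}
W_{uv}=-w_uw_v\ \text{ for all cross edges }uv,\qquad W\one_C=0\ \text{ and }\ W_{CC}\preceq t\,w_CI\ \text{ for all blocks }C.
\end{equation}
Section~\ref{sec:cert} shows that completions in $G$ certify recovery, while completions in $\overline G$ certify failure.

After rounding the weights and adding dummy blocks, we will be in the following setting. There is a parameter $n$ with $\log n\ge c(\log\log N)^2$. We write $x\lx y$ if $|x|\le n^{o(1)}y$, uniformly in all indices, so that $\log N\lx1$. A \emph{frame} is a partition of $\V$ into blocks of size at least $n$, which are grouped into $T\lx1$ \emph{classes}, such that $|C|^2\lx|B|$ whenever the block $C$ lies in the class $B$. Let $N_u$ be the size of the class of $u$. A positive vector $w$ is \emph{admissible} if it is constant on classes, $\|w\|_2\le1$, and $N_u^{-1/2}\lx w_u$. For such a vector and $u\in C$,
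\begin{equation}\label{eq:adm}
w_u\le N_u^{-1/2}\lx 1/|C|\le 1/n .
\end{equation}

\begin{theorem}\label{thm:main}
Let $w$ be an admissible vector on a frame, and let $G\sim G(N,p)$. In each case of \eqref{eq:kappa} and for every fixed $t>\kappa(p)$, w.h.p.\ $w$ has a $t$-completion in $G$.
\end{theorem}

The proof has three steps.

\paragraph{Step 1: Stable functions of a random graph.} The solution of a regularized completion problem moves little when a few edges change, and it respects the symmetries of the classes. Section~\ref{sec:stable} draws consequences from these two properties alone. The diagonal and the row sums concentrate, and the solution is close to a positive semidefinite (PSD) matrix whose entries are polynomials of bounded degree.

\paragraph{Step 2: Approximate completions.} In Section~\ref{sec:approx} we meet the edge constraints up to a small error in Frobenius norm. At $p=1/2$ we argue by duality. An obstruction for $G$ would be accompanied by one for $\overline G$ with the same diagonal and row sums, and the inner product of the two rules this out. Cases (b) and (c) use a Cholesky elimination that starts from the largest weights.

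\paragraph{Step 3: Exact completions.} Section~\ref{sec:exact} removes the error by a Newton-type iteration, which uses a fresh sprinkling of non-edges in each round. The three Results are deduced in Section~\ref{sec:planted}.

\medskip
We write $\|\cdot\|$ for the Euclidean and operator norms, $X^\circ$ for the off-diagonal part of $X$, and $\LL X=(\E\|X\|_F^2)^{1/2}$. The orthogonal projections onto the vectors that sum to zero on every block, and on every class, are $P$ and $\Pi$ respectively. We set $\K=\{W\succeq0:W=\Pi W\Pi\}$.

\section{Completions as certificates}\label{sec:cert}

In this section the blocks are $C_1,\dots,C_k$, and $g$ is the vector equal to $1/n_l$ on $C_l$. Thus $\|g\|^2=H$.

\begin{lemma}\label{lem:recover}
If the blocks are cliques of $G$ and $g$ has a $t$-completion $W$ in $G$ with $t<1$, then $\lt$ recovers the cover.
\end{lemma}

\begin{proof}
Put $Z=gg^T+W+\bigoplus_C(g_CP_{CC}-W_{CC})$. For $W=0$ this is the matrix used in \cite{HSV} for disjoint cliques. We have $Z_{CC}=g_CI$, so $Z$ vanishes on all edges. Also $\tr Z=k$, $\la J,Z\ra=k^2$, and
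\[
Z\succeq gg^T+(1-t)\textstyle\bigoplus_Cg_CP_{CC}.
\]
Hence $Z/k$ is feasible for \eqref{eq:D}, $\lt(G)=k$, and every vector in $\ker Z$ is constant on blocks.

Let $(k,A)$ be optimal and put $X=kI+A-J$. Then $\la X,Z\ra=0$, so $ZX=0$, and $X$ is constant on each $C\times C'$. For $C=C'$ the constant is $k-1$. For $C\ne C'$ the entries of $Z_{CC'}$ sum to $1$, so there is a non-edge between $C$ and $C'$, and the constant is $-1$. Thus $A=A^\star$.
\end{proof}

The function $\lt(G,w)$ is homogeneous and nondecreasing in $w$. It does not increase when edges are added or vertices are deleted. Part (i) below is also standard.

\begin{lemma}\label{lem:weighted}
\begin{itemize}
\item[(i)] $\lt(G,w)\,\lt(\overline G,w)\ge\|w\|^2$.
\item[(ii)] If $w$ has a $t$-completion in $\overline G$, then $\lt(G,w)\le t+\max_C|C|w_C$.
\item[(iii)] If the blocks are cliques of $G$ and $\lt(G)=k$, then $\lt(G,g)\ge H$.
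\end{itemize}
\end{lemma}

\begin{proof}
We may assume $w>0$. Conjugating \eqref{eq:P} by $\Diag(\sqrt w)$ shows that $\lt(G,w)\le t$ if and only if some $X\succeq ww^T$ has diagonal $tw$ and vanishes on the non-edges of $G$.

(i) Such matrices for $G$ and $\overline G$ satisfy $t\bar t\,\|w\|^2=\la X,\overline X\ra\ge\|w\|^4$.

(ii) Let $t'$ be the claimed bound. Replace each diagonal block of $ww^T+W$ by $t'w_CI$. This adds a PSD matrix, and produces a suitable $X$.

(iii) Let $Z$ be optimal for \eqref{eq:D} and put $z_l=Z^{1/2}\one_{C_l}$. Then $\sum_l\|z_l\|^2=\tr Z=1$ and $\|\sum_lz_l\|^2=k$. Equality in Cauchy--Schwarz forces the $z_l$ to coincide. Therefore $\tr Z_{CC}=1/k$ and $g^TZg=H^2/k$. Any $X$ as above for the weights $g$ gives $tH/k=\la X,Z\ra\ge H^2/k$.
\end{proof}

\section{Stable functions of a random graph}\label{sec:stable}

Fix a frame and let $G\sim G(N,p)$. Only the classes matter until Section~\ref{sec:exact}. A vector or matrix function of $G$ is \emph{equivariant} if it commutes with all permutations of $\V$ that preserve each class. Put
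\[
\omega_{uv}=(N_uN_v)^{-1/2},\qquad d(G,G')=\sum_{uv\in G\triangle G'}\omega_{uv}^2\le T^2 .
\]
By symmetry, an equivariant matrix with $\LL X=O(1)$ satisfies
\begin{equation}\label{eq:entries}
\E X_{uv}^2=O(\omega_{uv}^2)\quad(u\ne v),\qquad \E X_{uu}^2=O(1/N_u).
\end{equation}
An equivariant symmetric matrix $X$ is \emph{stable} if, uniformly over all graphs $G$ and $G'$,
\[
\|X(G)\|_F=O(1),\qquad\sum_e\|X(G)-X(G\triangle e)\|_F^2=O(1),\qquad\|X(G)-X(G')\|_F^2\lx d(G,G').
\]

A \emph{polynomial} means a polynomial in the edge indicators whose degree $D$ is bounded independently of $N$. Hypercontractivity \cite[Chapter 10]{OD} gives $\|f\|_{L^r}\le(C_pr)^{D/2}\LL f$ for $r\ge2$, and $\LL f=O(\|f\|_{L^1})$. In particular, a real polynomial satisfies
\begin{equation}\label{eq:hyper}
|f|\lx\|f\|_{L^1}\quad\text{with probability at least }1-N^{-10}.
\end{equation}

\subsection{Concentration}

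Call a function $\Lambda$-\emph{H\"older} if its values at $G$ and $G'$ are at distance at most $\Lambda\,d(G,G')^{1/4}$. A stable matrix is $n^{o(1)}$-H\"older in Frobenius norm.

\begin{lemma}\label{lem:conc}
\begin{itemize}
\item[(i)] If $x(G)\in\R^\V$ is equivariant and $\Lambda$-H\"older, then $\E\|x-\E x\|^2\lx\Lambda^2n^{-1/4}$.
\item[(ii)] If $W$ is stable with values in $\K$, then $\E\|W\|^2\lx n^{-1/4}$.
\end{itemize}
\end{lemma}

\begin{proof}
In a product space with Hamming weights $a_e$, the distance to a set of measure at least $1/2$ exceeds $s$ with probability at most $2\exp(-s^2/(2\sum a_e^2))$ \cite{McD}. Fix a class $B$, and let $\E_B$ average over the pairs that meet $B$. These pairs have $\sum\omega_{uv}^4\le T/(n|B|)$. Conditionally on the other pairs, a real $\Lambda$-H\"older function therefore differs from its median by more than $\Lambda s^{1/4}$ with probability at most $4\exp(-s^2n|B|/(2T))$. For a family of $e^{O(|B|)}$ such functions, a union bound and integration give
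\begin{equation}\label{eq:max}
\E\max_f(f-\E_Bf)^2=O\big(\Lambda^2(T/n)^{1/4}\big).
\end{equation}
Over all pairs we have $\sum\omega_{uv}^4\le T^2/n^2$, so in the same way $\Var f\lx\Lambda^2n^{-1/2}$.

(i) Apply \eqref{eq:max} to $\la x_B,y\ra$, with $y$ in a $\frac14$-net of the unit sphere of $\R^B$. This gives $\E\|x_B-\E_Bx_B\|^2\lx\Lambda^2n^{-1/4}$. Permutations of $B$ fix every pair that does not meet $B$, so $\E_Bx_B$ is a multiple of $\one_B$. Hence $\E\|\E_Bx_B-\E x_B\|^2\le\Var(\la x,\one_B\ra/\sqrt{|B|})$. Now sum over the $T$ classes.

(ii) Applying \eqref{eq:max} to $y^TW_{BB}y$ gives $\E\|W_{BB}-\E_BW_{BB}\|^2\lx n^{-1/4}$. The matrix $\E_BW_{BB}$ is permutation invariant and kills $\one_B$, so it is a multiple of $\Pi_{BB}$. Its Frobenius norm is $O(1)$, so its operator norm is $O(n^{-1/2})$. Finally, $\|W\|\le\sum_B\|W_{BB}\|$ because $W\succeq0$.
\end{proof}

\subsection{Approximation by positive semidefinite polynomials}

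Truncating the Fourier expansion of a PSD matrix destroys positivity, so we approximate its square root instead. The tool is the analyticity of the noise semigroup \cite{Stein}. See \cite{MN} for a related use with vector-valued functions.

\begin{proposition}\label{prop:poly}
Let $W$ be stable with values in $\K$, let $F$ be a deterministic equivariant symmetric matrix with $\|F\|_F=O(1)$, and fix $\eps>0$. There are $c_0>0$ and an equivariant polynomial $Q$ with values in $\K$ such that, for large $N$, we have $\LL{Q-W}\le\eps$ and $\E\tr Q^4\le n^{-c_0}$, and each of
\begin{equation}\label{eq:three}
N_u^{1/2}Q_{uu},\qquad N_u\sum_{v\ne u}Q_{uv}^2,\qquad N_u\sum_{v:\,uv\in G}(Q-F)_{uv}^2
\end{equation}
has variance at most $n^{-c_0}$.
\end{proposition}

\begin{proof}
Write $\|\cdot\|_{S_r}$ for the Schatten norm and $[X]_r=(\E\|X\|_{S_r}^r)^{1/r}$. Let $\mathsf P_j$ be the projection onto Fourier level $j$, and put $\No_z=\sum_jz^j\mathsf P_j$. For $z\in[0,1]$, this operator resamples each pair with probability $1-z$ and averages.

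\emph{The square root.} Let $S=W^{1/2}$. The inequality $\|X^{1/2}-Y^{1/2}\|_{S_4}\le\|X-Y\|_F^{1/2}$ for PSD matrices \cite{Ando} shows that $S$ is $n^{o(1)}$-H\"older in $S_4$. If $G^\rho$ denotes the resampled graph, it also gives
\[
[S-\No_\rho S]_4^4\le\E\|W(G)-W(G^\rho)\|_F^2\le2(1-\rho)\sum_jj\LL{\mathsf P_jW}^2=O(1-\rho).
\]
The last step is the second condition in the definition of stability. Fix $\rho<1$ that makes this small.

\emph{Reducing the degree.} The operator $\No_{e^{-\tau}}$ is a contraction for $[\cdot]_\infty$ when $\tau\ge0$, and for $[\cdot]_2$ when $\operatorname{Re}\tau\ge0$. Apply Stein's interpolation theorem with $\tau=\tau_0e^{i\phi\zeta}$, where $\tau_0>0$, $|\phi|\le\pi/2$ and $0\le\operatorname{Re}\zeta\le1$. It shows that $\No_{e^{-\tau}}$ is a contraction for $[\cdot]_r$ when $|\arg\tau|\le\pi/r$. So $\No_z$ contracts both $[\cdot]_4$ and $[\cdot]_8$ on the set $\{0\}\cup\{e^{-\tau}:|\arg\tau|<\pi/8\}$.

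This set is open and contains $[0,1)$. Choose inside it an open rectangle that is symmetric about the real axis and contains $[0,\rho]$. Let $\varphi$ map the unit disc conformally onto the rectangle, with $\varphi(0)=0$ and $\varphi'(0)>0$. Expand $\No_{\varphi(\zeta)}=\sum_j\zeta^j\mathsf M_j$. Each $\mathsf M_j$ is a real linear combination of $\mathsf P_0,\dots,\mathsf P_j$, and it has norm at most $1$ by Cauchy's estimate. Evaluate at $\zeta=\varphi^{-1}(\rho)$, truncate at a large constant $D$, and apply the result to $S$. We obtain an equivariant symmetric polynomial
\[
S_1=\sum_{j\le D}m_j\mathsf P_jS=\Pi S_1\Pi ,
\]
with constant coefficients $m_j$, such that $[S_1-S]_4$ is as small as we wish and $[S_1]_8=O([S]_8)$.

Set $Q=S_1^2$. H\"older's inequality gives $\LL{Q-W}\le[S_1-S]_4([S_1]_4+[S]_4)\le\eps$. By Lemma~\ref{lem:conc}(ii),
\[
\E\tr Q^4=O(\E\tr W^4)=O(\E\|W\|^2)\lx n^{-1/4}.
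\]

\emph{The variances.} Let $a=1/100$ and $h=n^{-a/D}$. Lagrange interpolation of $z\mapsto\No_z$ at $0,h,\dots,Dh$ recovers each Taylor coefficient $\mathsf P_j$, $j\le D$, with weights $O(h^{-j})$ and error $O(h^{D+1-j})$ in operator norm for $[\cdot]_4$. Thus there is $S_2=\sum_{i=0}^Dc_i\No_{ih}S$ with $\sum|c_i|=O(n^a)$ and $[S_2-S_1]_4=O(h)$.

Resampling two graphs in the same way does not increase their distance. Hence each $\No_{ih}$ preserves H\"older bounds, as well as uniform bounds. So $\widetilde Q=S_2^2$ is $n^{2a+o(1)}$-H\"older in Frobenius norm, and $\LL{\widetilde Q-Q}=O(h)$.

Consider three vectors: the diagonal of $\widetilde Q$, the row norms of $\widetilde Q^\circ$, and the row norms of $\widetilde Q-F$ restricted to the edges. In the last two, first clip the entry $uv$ to $[-n^a\omega_{uv},n^a\omega_{uv}]$. All three vectors are equivariant and $n^{2a+o(1)}$-H\"older, so Lemma~\ref{lem:conc}(i) bounds their total variance by $n^{-1/5}$. Replacing $\widetilde Q$ by $Q$ changes them by $O(h)$ in $L^2$. Removing the clipping then changes them by $O(1/n)$, by \eqref{eq:entries} and hypercontractivity.

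Let $x$ be one of the resulting vectors and put $y=N_u^{1/2}x_u$. By symmetry $\Var y=O(h^2+n^{-1/5})$, and $\E y^2=O(1)$. This settles the first variable in \eqref{eq:three}. The other two are polynomials of the form $y^2$, and
\[
\Var(y^2)=O\big(\|y^2-(\E y)^2\|_{L^1}^2\big)=O(\Var y).\qedhere
\]
\end{proof}

\subsection{The dependence of an entry on its own edge}

Let $\E_{uv}$ average over the single pair $uv$. Define $(\U X)_{uv}=X_{uv}-\E_{uv}X_{uv}$ for $u\ne v$, with zero diagonal. The map $\U$ is an orthogonal projection in $L^2$, and it kills deterministic matrices. If $X$ vanishes on non-edges, then $X_{uv}$ is the indicator of $uv$ times a function of the other pairs, so
\begin{equation}\label{eq:U}
\LL{\U X}^2=q\LL{X^\circ}^2 .
\end{equation}
The point of the next lemma is that its constants are absolute. They do not depend on the constants in the definition of stability.

\begin{lemma}\label{lem:frob}
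If $W$ is stable with values in $\K$, then
\[
\LL{\U W}^2\le16\LL W\LL{\diag W}+\tfrac18\LL W^2+o(1).
\]
\end{lemma}

\begin{proof}
It suffices to prove this for the polynomial $Q$ of Proposition~\ref{prop:poly}, since $\eps$ is arbitrary there. Put $U=\U Q$ and
\[
s_u^2=\E\sum_{v\ne u}Q_{uv}^2+\frac1{TN_u\log N}.
\]
Then $\|s\|\le\LL Q+o(1)$ and $N_u^{-1/2}\lx s_u$. Order the vertices by decreasing $s_u$. Let $R$ be the upper triangular part of $U$, and let $\Sigma=\Diag(s)$. We claim that
\begin{equation}\label{eq:four}
\LL{R^T\Sigma^{-1}R}^2=\sum_{v,v'<u,u'}\frac{\E\,U_{vu}U_{uv'}U_{v'u'}U_{u'v}}{s_vs_{v'}}\le2\|s\|^2+o(1).
\end{equation}
Expanding $(16\Sigma-R)^T\Sigma^{-1}(16\Sigma-R)\succeq0$ gives $U\preceq16\Sigma+\frac1{16}R^T\Sigma^{-1}R$. Since $Q\succeq0$ and $\LL U^2=\E\la U,Q\ra$, the lemma follows from \eqref{eq:four} by Cauchy--Schwarz.

To prove \eqref{eq:four}, let $\E_z$ average over the pairs containing the vertex $z$, and put $\Delta_z=1-\E_z$. Each Fourier character of a polynomial involves boundedly many vertices. Averaging over the permutations that fix $u$ and $v$ therefore gives, for a set $\mathcal Z$ of at most two other vertices,
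\begin{equation}\label{eq:mark}
\Big\|\prod_{z\in\mathcal Z}\Delta_z\,Q_{uv}\Big\|_{L^2}=O\Big(\omega_{uv}\prod_{z\in\mathcal Z}N_z^{-1/2}\Big).
\end{equation}
The same bound holds for $U_{uv}$, and in $L^4$ by hypercontractivity.

\emph{Terms with $v=v'$ or $u=u'$.} Let $r_u^2=\sum_vU_{uv}^2$. By the choice of order, these terms sum to at most $2\sum_u\E r_u^4/s_u^2$. For distinct $u,v,v'$, put $f=\E_{v'}Q_{uv}$ and $f'=\E_vQ_{uv'}$. Given all pairs except $uv$ and $uv'$, the variable $f$ depends only on $uv$, and $f'$ only on $uv'$. Hence
\[
\E(f-\E_{uv}f)^2(f'-\E_{uv'}f')^2\le\E f^2f'^2 .
\]
By \eqref{eq:mark} this yields $\E U_{uv}^2U_{uv'}^2\le\E Q_{uv}^2Q_{uv'}^2+O(n^{-1/2}\omega_{uv}^2\omega_{uv'}^2)$. Now $\sum_v\omega_{uv}^2=T/N_u$ and $\sum_v\omega_{uv}^4\le T/(nN_u^2)$. Together with the second variance bound in \eqref{eq:three}, we get
\[
\E r_u^4\le\E\Big(\sum_{v\ne u}Q_{uv}^2\Big)^2+o(s_u^4)\le(1+o(1))s_u^4 .
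\]

\emph{Terms with four distinct vertices.} The four factors correspond to the sides of a $4$-cycle. In each factor insert $1=\E_z+\Delta_z$ for the two remaining vertices $z$ of the cycle, and expand. Call each occurrence of $\Delta_z$ a mark on $z$. Every factor has mean zero in its own side. So a product has zero expectation unless every side influences some other factor.

A factor with no marks depends on no other side. With one mark it depends on at most one other side, and with two marks on at most three. A nonzero term therefore has at least three marks. Moreover every side has a marked endpoint, so either $v,v'$ or $u,u'$ are both marked. By \eqref{eq:mark}, H\"older's inequality and $s_us_{u'}\le s_vs_{v'}$, the expectation is
\[
\lx n^{-1/2}\,\frac{s_vs_{v'}}{N_vN_{v'}N_uN_{u'}}.
\]
These terms contribute $\lx T^4n^{-1/2}$ to \eqref{eq:four}, which is $o(1)$.
\end{proof}

\section{Approximate completions}\label{sec:approx}

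\subsection{A regularized program}

Let $w$ be admissible, fix $t>0$, and put $F=t\Diag(w)-ww^T$. Let $\psi_{uv}$ be the convex function with $\psi_{uv}(0)=0$ for which $\frac12\psi_{uv}'(x)$ is $x$ clipped to $[-\omega_{uv}\log N,\omega_{uv}\log N]$. For fixed $\eta\in(0,1)$, let $W=W(G)$ be the unique minimizer over $\K$ of
\begin{equation}\label{eq:soft}
\sum_u(W-F)_{uu}^2+\sum_{(u,v):\,uv\in G}\psi_{uv}\big((W-F)_{uv}\big)+\eta\|W\|_F^2 .
\end{equation}
Let $\Cl_G$ be the map that keeps the diagonal of a matrix, clips its entries on edges as above, and sets its entries on non-edges to zero. The \emph{residual} is $Y=\Cl_G(W-F)$, and the gradient of \eqref{eq:soft} at the minimizer is $2(Y+\eta W)$.

We write $\oo$ for a quantity whose $L^2$ norm tends to zero when first $N\to\infty$ (in the sense of $\limsup$) and then $\eta\to0$. We say that $t$ is \emph{attainable at $p$} if $Y=\oo$.

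\begin{lemma}\label{lem:soft}
The matrices $W$ and $Y$ are stable, and $\|Y\|_F\le\|F\|_F$. There are a stable matrix $Y_0$ with values in $\K$, a deterministic matrix $\Theta$ that is constant on each product of two classes, and a deterministic vector $\beta\ge0$ that is constant on classes, such that
\begin{gather}
Y=Y_0+\Theta+\oo,\qquad\diag Y=\beta+\oo,\qquad\|\diag\Theta\|=o(1),\label{eq:decomp}\\
\LL Y^2\le-\E\la Y,F\ra=w^T\Theta w-t\la\beta,w\ra+\oo.\label{eq:value}
\end{gather}
\end{lemma}

\begin{proof}
The optimality conditions say that $Y_0:=\Pi(Y+\eta W)\Pi$ is PSD and that $\la Y+\eta W,W\ra=0$. Therefore
\[
-\la Y,F\ra=\la Y,W-F\ra+\eta\|W\|_F^2\ge\|Y\|_F^2+\eta\|W\|_F^2 .
\]
In particular $\|Y\|_F\le\|F\|_F\le t+1$ and $\|\eta W\|_F\le\sqrt\eta\,(t+1)$.

Let $W',Y'$ belong to another graph $G'$, and put $e=\|\Cl_G(W-F)-\Cl_{G'}(W-F)\|_F$. Adding the two variational inequalities and using the monotonicity of $\Cl_{G'}$ gives $\eta\|W-W'\|_F\le e$. Also $\|Y-Y'\|_F\le e+\|W-W'\|_F$. Since
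\[
e^2=2\sum_{uv\in G\triangle G'}\min\{(W-F)_{uv}^2,\ \omega_{uv}^2\log^2N\},
\]
the bounds required for stability hold. Equivariance follows from uniqueness.

The matrix $\E Y$ commutes with $\Pi$. Put $\Theta=\E Y-\Pi(\E Y)\Pi=(I-\Pi)(\E Y)(I-\Pi)$. Then $\|\diag\Theta\|\le n^{-1/2}\|\Theta\|_F$ and $w^T(\E Y)w=w^T\Theta w$. Lemma~\ref{lem:conc}(i), applied to the $T$ vectors $Y\one_B/\sqrt{|B|}$, gives $\LL{(Y-\E Y)(I-\Pi)}=o(1)$. Hence $\LL{Y-\Pi Y\Pi-\Theta}=o(1)$. The same lemma shows that $\diag Y$ concentrates. Taking $\beta=\E\diag Y_0$ completes the proof.
\end{proof}

\subsection{Densities near one half}

\begin{proposition}\label{prop:half}
For every $t>1$ there is $\gamma>0$ such that $t$ is attainable at $p=\frac12+\gamma$.
\end{proposition}

\begin{proof}
Choose $\gamma\le1/4$ with $1+4\cdot130^2\gamma\le t^2$. Fix $\delta>0$, and let $\Lambda$ be the positive diagonal matrix with $\Lambda_{uu}^2=w_u/(\beta_u+\delta w_u)\le1/\delta$. It commutes with $\Pi$. Write $\widehat X=\Lambda X\Lambda$. By \eqref{eq:decomp},
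\[
\widehat Y=\widehat Y_0+\widehat\Theta+\oo,\qquad\LL{\diag\widehat Y}\le\|w\|+\oo\le1+\oo .
\]
The matrix $\widehat Y_0$ is stable with values in $\K$, and every element of $\K$ is orthogonal to $\widehat\Theta$.

Put $y=\LL{\widehat Y}$. Apply \eqref{eq:U} to $\widehat Y$ and Lemma~\ref{lem:frob} to $\widehat Y_0$. This gives
\[
q(y^2-1)\le16y+y^2/8+\oo .
\]
Since $q\ge1/4$, we have $y\le130$ for small $\eta$ and large $N$.

Now couple two copies $G,G'$ of $G(N,p)$ as follows. Independently, each pair lies in both with probability $2\gamma$, in $G$ alone with probability $q$, and in $G'$ alone with probability $q$. Given either graph, each of its edges lies in the other with probability $2\gamma/p\le4\gamma$. As $\widehat Y$ vanishes on non-edges, the inequality $ab\le(a^2+b^2)/2$ gives
\[
\E\la\widehat Y(G),\widehat Y(G')\ra\le\LL{\diag\widehat Y}^2+4\gamma y^2\le t^2+\oo .
\]
The left side equals $\E\la\widehat Y_0(G),\widehat Y_0(G')\ra+\|\widehat\Theta\|_F^2+\oo$, and the first of these terms is nonnegative. So $\|\widehat\Theta\|_F\le t+\oo$, and
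\[
w^T\Theta w\le\|\widehat\Theta\|_F\,\|\Lambda^{-1}w\|^2\le t\la\beta+\delta w,w\ra+\oo .
\]
By \eqref{eq:value}, $\LL Y^2\le t\delta+\oo$. The number $\delta$ was arbitrary.
\end{proof}

\subsection{Elimination from the largest weights}

The next construction builds a Gram representation in order, in the spirit of the sequential orthogonal representations of Lov\'asz, Saks and Schrijver \cite{LSS}.

\begin{proposition}\label{prop:elim}
In cases (b) and (c) of \eqref{eq:kappa}, every $t>\kappa(p)$ is attainable at $p$.
\end{proposition}

\begin{proof}
For each $\eps>0$ we construct a random PSD matrix $X$, not depending on $\eta$, such that for large $N$
\begin{equation}\label{eq:test}
\LL X=O(1),\qquad \E X\text{ is diagonal},\qquad\E X_{uu}\le tw_u,\qquad\E\sum_{uv\in G}(X-F)_{uv}^2\le\eps^2 .
\end{equation}
This suffices. Indeed, \eqref{eq:decomp} gives $\E\la Y,X\ra=\E\la Y_0,X\ra+\oo\ge\oo$. Since $Y$ vanishes on non-edges and $\beta\ge0$, it also gives $\E\la Y,X-F\ra\le2(t+1)\eps+\oo$. Subtracting and using \eqref{eq:value}, we get $\LL Y^2\le2(t+1)\eps+\oo$.

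\emph{The construction.} Put $\lambda=p/q$. Let $\xi_{uv}$ equal $-1$ on edges and $\lambda$ on non-edges, so that $\E\xi_{uv}=0$ and $\E\xi_{uv}^2=\lambda$. Order the vertices by decreasing weight. For a large constant $m$, cut them into consecutive groups $V_1,\dots,V_m$ of masses $\mu_i=\sum_{v\in V_i}w_v^2\le1/m+o(1)$. Let $d_1,\dots,d_m$ be positive constants, chosen below. Put $K^{1}_{uv}=1$, and for distinct $u,u'\in V_{>i}$ put
\begin{equation}\label{eq:K}
K^{i+1}_{uu'}=K^{i}_{uu'}+\frac1{d_i}\sum_{v\in V_i}w_v\,\xi_{vu}\xi_{vu'}K^{i}_{vu}K^{i}_{vu'} .
\end{equation}
Thus $K^i$ depends only on the pairs that meet $V_{<i}$. Define
\[
X=\sum_i\sum_{v\in V_i}\frac{w_v}{d_i}\,x_vx_v^T,\qquad x_v=d_ie_v+\sum_{u\in V_{>i}}\xi_{vu}K^i_{vu}w_u\,e_u\quad(v\in V_i).
\]
For $v\in V_i$ and $u\ne v$ we have
\begin{equation}\label{eq:X}
X_{vu}+w_vw_u=\begin{cases}w_vw_uK^i_{vu}(1+\xi_{vu}),&u\in V_{>i},\\ w_vw_uK^i_{vu},&u\in V_i.\end{cases}
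\end{equation}
Since $\E K^i_{vu}=1$, the matrix $\E X$ is diagonal. Given $K^i$, the terms of the sum in \eqref{eq:K} are independent and centered. By induction and $\|w\|\le1$, all moments of the $K^i_{uv}$ are bounded uniformly in $N$. As $w_u\sum_{v<u}w_v\le1$, this gives $\LL{X_{uu}}=O(w_u)$ and $\LL X=O(1)$.

\emph{Second moments.} Define $\sigma_1=1$ and $\sigma_{i+1}=\sigma_i+\lambda^2\mu_i\sigma_i^2/d_i^2$. We claim that $\E(K^i_{uv})^2=\sigma_i+o(1)$ uniformly. Pass to a subsequence on which the $\mu_i$ converge. We show by induction that the entries of $K^i$ at any fixed number of distinct pairs, chosen arbitrarily for each $N$, are asymptotically independent $\mathcal N(1,\sigma_i-1)$ variables. Their moments then converge as well.

Given $K^i$, the increments \eqref{eq:K} at distinct pairs are uncorrelated, and they have variances
\[
\lambda^2d_i^{-2}\sum_{v\in V_i}w_v^2(K^i_{vu})^2(K^i_{vu'})^2 .
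\]
By the induction hypothesis and $\|w\|_\infty\to0$, this sum has mean $\sigma_{i+1}-\sigma_i+o(1)$ and variance $o(1)$. Lyapunov's condition holds in probability because $\sum_vw_v^4\to0$. The central limit theorem, applied conditionally on $K^i$, completes the induction.

By \eqref{eq:X}, only edges inside a group contribute to the last sum in \eqref{eq:test}. Its expectation is therefore at most $\sum_i\mu_i^2\sigma_i+o(1)$. For $u\in V_i$ we also have
\begin{equation}\label{eq:diag}
\frac{\E X_{uu}}{w_u}=d_i+\lambda\sum_{j<i}\frac{\sigma_j}{d_j}\sum_{v\in V_j}w_uw_v+o(1).
\end{equation}

\emph{Choice of pivots.} Fix $t_0\in(\kappa(p),t)$. We take $d_i=d((i-1)/m)$ for a smooth positive function $d$ on $[0,1]$. Up to $o(1)$, the $\sigma_i$ are then at most the Euler approximations, with step $1/m$, to
\[
\sigma'=\lambda^2\sigma^2/d^2,\qquad\sigma(0)=1 .
\]
In both cases below the solution is finite on $[0,1]$. So the approximations converge uniformly as $m\to\infty$, and $\sum_i\mu_i^2\sigma_i=O(1/m)$.

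In case (b) take $d\equiv t_0>\lambda$, so that $\sigma(x)=(1-\lambda^2x/t_0^2)^{-1}$. The $j$-th largest entry of a spread vector is $o(j^{-1/2})$, uniformly in $j$. Hence $w_u\sum_{v<u}w_v=o(1)$, and \eqref{eq:diag} equals $t_0+o(1)$.

In case (c) we have $\kappa(p)^2=\lambda(\lambda+2)$. Take
\[
d(x)=t_0\Big(1-\frac{\lambda(\lambda+2)}{t_0^2}\,x\Big)^{1/(\lambda+2)},\qquad\sigma(x)=\Big(\frac{t_0}{d(x)}\Big)^{\lambda}.
\]
These functions satisfy the differential equation, and also $d'=-\lambda\sigma/d$. Thus $d(x)+\lambda\int_0^x\sigma/d=t_0$. Since $w_uw_v\le w_v^2$ in \eqref{eq:diag}, that expression is less than $t$ for large $m$ and $N$. In both cases \eqref{eq:test} follows.
\end{proof}

\section{Exact completions}\label{sec:exact}

\subsection{Cancelling a small error}

\begin{lemma}\label{lem:cancel}
For each $\delta\in(0,1)$ there is $r_0\in(0,1)$ with the following property. Let $s$ be admissible. Let $K$ be a deterministic symmetric matrix, supported on cross pairs, such that $K_{uv}\lx s_us_v$ and row $u$ has norm at most $r_0s_u$. If $G\sim G(N,1-\delta)$, then w.h.p.\ there is $W=PWP\succeq0$ such that $K+W$ vanishes on the cross edges of $G$ and $W_{CC}\preceq\delta s_CI$ for all blocks $C$.
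\end{lemma}

\begin{proof}
Put $\ell=\log N$, $j_*=\lceil20\ell\rceil$, $q_j=\delta/(8j^2)$ and $\theta_j=q_j^{-3}$. Note that $\sum_jq_j<\delta/4$, and that $\theta_j\lx1$ for $j\le j_*$. Write $G=G_*\cap G_1\cap\dots\cap G_{j_*}$, where the graphs are independent, $G_j$ has non-edge probability $q_j$, and $G_*$ has non-edge probability at least $\delta/2$. Say that $K$ has \emph{type} $(r,M)$ if row $u$ has norm at most $rs_u$ and $|K_{uv}|\le Ms_us_v$, for all $u$ and $v$.

\emph{One round.} Suppose that $K$ is independent of $G_j$ and has type $(r,M)$, with $r\le1$ and $M\le n^{1/20}$. Let $\xi_{uv}$ equal $-1$ on edges of $G_j$ and $(1-q_j)/q_j$ on non-edges. These variables are centered and bounded by $1/q_j$. Order the blocks by decreasing $s_C$. Put $R_{vu}=\xi_{vu}K_{vu}$ if the block of $v$ precedes the block of $u$, and $R_{vu}=0$ otherwise. With $\Sigma=q_j\Diag(s)$ and $X=R^T\Sigma^{-1}R$, set
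\[
W_j=P(\Sigma+R)^T\Sigma^{-1}(\Sigma+R)P=P(\Sigma+R+R^T+X)P\succeq0 .
\]
Let $K'$ be the restriction of $W_j-R-R^T$ to cross pairs. Then $K+W_j=K'$ on the cross edges of $G_j$. The following estimates hold simultaneously with probability $1-O(N^{-2})$. We use \eqref{eq:adm} for $s$ throughout.

\begin{enumerate}
\item By the choice of order, $X_{uu}\le\theta_j\sum_vK_{vu}^2/s_u\le\theta_jr^2s_u$.

\item For $u\ne u'$, the entry $X_{uu'}$ is a sum over $v$ of independent centered terms bounded by $\theta_jM|K_{vu}|s_{u'}$. Hoeffding's inequality gives $|X_{uu'}|\le\ell\theta_jrMs_us_{u'}$.

\item Given column $u$ of $R$, the entries $X_{uu'}$ with $u'\ne u$ are independent. Their second moments sum to at most $\theta_j^2\sum_{v,u'}K_{vu}^2K_{vu'}^2/s_v^2\le\theta_j^2r^4s_u^2$. Truncate them at the bound in item 2, and apply Hoeffding's inequality to their squares. Since $(\sum_{u'}s_{u'}^4)^{1/2}\lx1/n$, row $u$ of $X^\circ$ has norm at most $(\theta_jr^2+n^{-1/2+o(1)}M)s_u$.

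\item Let $u\notin C$. By Hoeffding's inequality, the average of $(R+R^T)_{uu'}$ over $u'\in C$ is $\lx n^{-1/2}Ms_us_C$. The same holds for $X$, by conditioning on column $u$ of $R$ and using the bounds on the terms in item 2. Hence conjugation by $P$ changes the cross entry $uv$ by $\lx n^{-1/2}Ms_us_v$.

\item The matrix $X_{CC}^\circ$ is the sum over $v$ of the independent centered matrices $(R_{vC}^TR_{vC})^\circ/(q_js_v)$. Each has norm at most $\theta_jM^2|C|s_vs_C^2\lx M^2s_C/n$. Their expected squares are diagonal, and their sum has norm at most $\theta_j^2M^4|C|s_C^4\lx M^4s_C^2/n$. The matrix Bernstein inequality \cite{Tropp} gives $\|X_{CC}^\circ\|\lx n^{-1/2}M^2s_C$.
\end{enumerate}
Consequently, for large $N$,
\begin{equation}\label{eq:round}
K'\text{ has type }\big(\theta_jr^2+n^{-1/3}M,\ (\ell\theta_jr+n^{-1/3})M\big),\qquad(W_j)_{CC}\preceq(q_j+\theta_jr^2+n^{-1/3})s_CI .
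\end{equation}

\emph{Iteration.} Put $r_j=\max\{r_0^{(3/2)^{j-1}},n^{-1/4}\}$ for $j\ge1$. Choose $r_0$, depending only on $\delta$, so that $\theta_j\sqrt{r_j}\le q_j$ for all $j\le j_*$ and large $N$. Take $M_1=n^{o(1)}$ such that $K_1=K$ has type $(r_1,M_1)$, and put $M_{j+1}=2\ell\sqrt{r_j}\,M_j$.

The factor $2\ell\sqrt{r_j}$ is below $1/e$ after $O(\log\log\log N)$ rounds. Because $\log n\ge c(\log\log N)^2$, it follows that $M_j\le n^{o(1)}$ for all $j$, and that $M_{j_*+1}\le N^{-10}$. Also $\theta_jr_j^2\le r_{j+1}/2$ and $n^{-1/3}M_j\le r_{j+1}/2$. By \eqref{eq:round} and induction, w.h.p.\ each matrix $K_{j+1}=K_j'$ has type $(r_{j+1},M_{j+1})$. On the cross edges of $G$ we have $K+\sum_jW_j=K_{j_*+1}$. Moreover $\sum_j(W_j)_{CC}\preceq(\delta/2+o(1))s_CI$.

\emph{The last correction.} W.h.p., the non-edges of $G_*$ between any two blocks form a connected bipartite graph. Indeed, the probability that two vertices of some block have no common non-neighbor in some other block is at most $N^3(1-\delta^2/4)^n$. For each cross edge $uv$ of $G_*$, close it into an even cycle with a path of such non-edges. Put $-(K_{j_*+1})_{uv}$ on $uv$, and alternate the sign around the cycle.

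Summing over the edges gives a symmetric matrix $L=PLP$, supported on cross pairs, that equals $-K_{j_*+1}$ on the cross edges of $G_*$. Its entries are at most $N^{-8}$ in absolute value, so $L+N^{-7}P\succeq0$. Take $W=\sum_jW_j+L+N^{-7}P$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By Proposition~\ref{prop:half} in case (a), and by Proposition~\ref{prop:elim} and the continuity of $\kappa$ in cases (b) and (c), some $t_0<t$ is attainable at some $p_0>p$. Choose $\delta>0$ with $t_0+2\delta\le t$ and $p_0(1-\delta)^2\ge p$. We may assume $G\subseteq G_0\cap G_1\cap G_2$, where the three graphs are independent, $G_0$ has density $p_0$, and the others have density $1-\delta$. Take $r_0$ from Lemma~\ref{lem:cancel}, and put
\[
\zeta=r_0/4,\qquad\eps=r_0\delta\zeta^2/12 .
\]

\paragraph{The approximate solution.} Consider \eqref{eq:soft} for $G_0$ and $t_0$, with $\eta$ so small that $\LL Y\le\eps$ for large $N$. Let $Q$ be the polynomial from Proposition~\ref{prop:poly}. We may assume $c_0\le1$. Then $\LL{\Cl_{G_0}(Q-F)}\le2\eps$. For an off-diagonal entry $f=(Q-F)_{uv}$, the mean square error caused by clipping is at most
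\[
\E f^4/(\omega_{uv}\log N)^2=O(\E f^2/\log^2N).
\]
So the numbers $a_u\ge0$ defined by $a_u^2=\E\sum_{v:\,uv\in G_0}(Q-F)_{uv}^2$ satisfy $\|a\|\le3\eps$. Put
\[
b_u=a_u+|\E Q_{uu}-F_{uu}|+\eps w_u,\qquad\text{so that}\quad\|b\|\le6\eps .
\]
By \eqref{eq:entries}, \eqref{eq:hyper} and \eqref{eq:three}, w.h.p.\ the following hold for all $u\ne v$:
\begin{equation}\label{eq:Qbounds}
Q_{uv}\lx\omega_{uv},\qquad Q_{uu}=\E Q_{uu}+o(w_u),\qquad\Big(\sum_{v':\,uv'\in G_0}(Q-F)_{uv'}^2\Big)^{1/2}\le a_u+o(w_u).
\end{equation}

\paragraph{Introducing the blocks.} Let $C$ be a block in the class $B$. Expand $\tr(Q_{CC}^\circ)^4$ as a sum over closed walks. Walks with a repeated vertex give nonnegative terms, whose total expectation is $O(|C|^3/|B|^4)$. All walks on four distinct vertices of $B$ have the same expectation. This is at most $O(n^{-c_0}/|B|^4)$, because $\E\tr(Q_{BB}^\circ)^4\le16\,\E\tr Q^4$. Since $|C|^2\lx|B|$, we get $\E\tr(Q_{CC}^\circ)^4\lx n^{-c_0}|B|^{-2}$. By \eqref{eq:hyper}, w.h.p.\ $\|Q_{CC}^\circ\|=o(w_C)$ for all $C$.

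Next let $u\notin C$. The entries $Q_{uv}$, $v\in B\setminus\{u\}$, are exchangeable. Their sum is $0$ if $u\notin B$, and $-Q_{uu}$ if $u\in B$. By \eqref{eq:entries}, any two of them satisfy $\E Q_{uv}Q_{uv'}\le O(\omega_{uv}^2/|B|)$. Their average over $C$ therefore has second moment $O(\omega_{uv}^2/n)$. By \eqref{eq:hyper}, w.h.p.\ $(PQP-Q)_{uv}\lx n^{-1/2}\omega_{uv}$ for all cross pairs.

Put $W_0=PQP$, and let $K$ be the restriction of $W_0+ww^T$ to the cross edges of $G_0$. Combining the last two paragraphs with \eqref{eq:Qbounds}, w.h.p.\ $K_{uv}\lx\omega_{uv}$, row $u$ of $K$ has norm at most $b_u$, and $(W_0)_{CC}\preceq(t_0w_C+b_C)I$. The vector $s=b/r_0$ is admissible. Condition on $G_0$, apply Lemma~\ref{lem:cancel} in $G_1$, and add the resulting matrix to $W_0$. We obtain $W_1=PW_1P\succeq0$ that equals $-ww^T$ on the cross edges of $G_0\cap G_1$ and satisfies
\[
(W_1)_{CC}\preceq(t_0w_C+2b_C/r_0)I .
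\]

\paragraph{The exceptional classes.} Let $\mathcal X$ be the union of the classes on which $2b_u/r_0>\delta w_u$. Then $\|w_{\mathcal X}\|\le12\eps/(r_0\delta)=\zeta^2$. Set the rows and columns of $W_1$ in $\mathcal X$ to zero, and call the result $W_2$. It is PSD and satisfies $(W_2)_{CC}\preceq(t_0+\delta)w_CI$. It remains to cancel the matrix $K'$ that equals $ww^T$ on the cross pairs meeting $\mathcal X$ and is zero elsewhere.

Let $\Lambda$ be diagonal, equal to $1/\zeta$ on $\mathcal X$ and to $1$ elsewhere. The vector $s'=\Lambda^2w/2$ is admissible, and the entries of $\Lambda K'\Lambda$ are at most $4s'_us'_v$. For $u\notin\mathcal X$, row $u$ has norm at most $\zeta w_u=2\zeta s'_u$. For $u\in\mathcal X$, it has norm at most $2w_u/\zeta=4\zeta s'_u$. Since $4\zeta=r_0$, Lemma~\ref{lem:cancel} applies to $\Lambda K'\Lambda$ in $G_2$, and gives a matrix $W_3$. Then $W_2+\Lambda^{-1}W_3\Lambda^{-1}$ is a $(t_0+2\delta)$-completion of $w$ in $G$. \qed

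\section{Recovery for planted instances with arbitrary sizes}\label{sec:planted}

\begin{proof}[Proof of Result \ref{res:w}]
By Lemma~\ref{lem:weighted}(i), the lower bound follows from the upper bound for $\overline G$. To prove the upper bound, fix $a>1$ and $t>\kappa(q)$, and put $n=\lfloor\|w\|_\infty^{-1/2}\rfloor$. Round each $a^{-2}\max\{w_u,1/N\}$ up to an integer power of $a$. The new vector has norm at most $1/a+o(1)$. Its $T=O(\log N)$ level sets will be the classes.

Add vertices of the same weight to each class, until its sum of squared weights is at least $1/(T\log N)$ and its size is divisible by $n$. This adds $o(1)$ to the squared norm, so a spread vector stays spread. It leaves $O(N^3)$ vertices. Split the classes into blocks of size $n$. We now have a frame and an admissible vector $w^+$, with $\max_C|C|w_C^+=o(1)$.

Extend $G$ to a random graph $G^+$ on the enlarged vertex set. Theorem~\ref{thm:main} for $\overline{G^+}$ and Lemma~\ref{lem:weighted}(ii) give, w.h.p.,
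\[
a^{-2}\lt(G,w)\le\lt(G^+,w^+)\le t+o(1).
\]
Take $a$ close to $1$ and $t$ close to $\kappa(q)$.
\end{proof}

\begin{proof}[Proof of Results \ref{res:half} and \ref{res:p}]
We have $\sup_xx^2|\{u:g_u\ge x\}|\le\max_l l/n_l$, so the hypothesis of Result~\ref{res:p}(ii) makes $g$ spread. In each case of \eqref{eq:kappa}, we must show that $\lt$ recovers the cover when $H\le(1-\eps)/\kappa(p)^2$, and fails when $H\ge(1+\eps)\kappa(q)^2$. Write the planted graph $G$ as the union of the cliques and a graph $G_0\sim G(N,p)$.

\emph{Failure.} Since $H$ is bounded below, Result~\ref{res:w} applies to $g/\sqrt H$. So w.h.p.
\[
\lt(G,g)\le\lt(G_0,g)\le(\kappa(q)+o(1))\sqrt H<H .
\]
Lemma~\ref{lem:weighted}(iii) gives $\lt(G)<k$.

\emph{Recovery.} Put $h=(1-\eps)/\kappa(p)^2$. Choose $a>1$ and $t>\kappa(p)$ with $ta^2\sqrt h<1$. Round each entry of $g/(a^2\sqrt h)$ up to an integer power of $a$. This gives a vector $w$ with $\|w\|\le1/a$. Take $n=n_1$, let the cliques be the blocks, and let the $T=O(\log N)$ level sets of $w$ be the classes.

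Add to each class copies of one of its blocks, until its sum of squared weights is at least $1/(T\log N)$. This adds at most $1/\log N+O(T/n)=o(1)$ to $\|w\|^2$, and it leaves $O(N^3)$ vertices. Since $w_C$ has order $1/|C|$, we obtain a frame on which $w$ is admissible. It is spread if $g$ is.

Extend $G_0$ at random. By Theorem~\ref{thm:main}, w.h.p.\ $w$ has a $t$-completion. Restrict it to the original vertices and conjugate by $\Diag(g_u/w_u)$. Since $g_u/w_u\le a^2\sqrt h$, the result is a $ta^2\sqrt h$-completion of $g$ in $G$. Lemma~\ref{lem:recover} finishes the proof.
\end{proof}

\section{Future directions}

\paragraph{Other densities.} For $p\ne1/2$ we have found the exact threshold only for spread sizes. In general it is not determined by $H$ alone. For equal sizes, Juh\'asz's bound shows that $\lt$ fails once $H\ge(4+\eps)q/p$. When $p<1/5$, the value $4q/p$ lies below the threshold $(q/p)^2$ of Result~\ref{res:p}(ii). A formula for all sizes would have to interpolate between these two regimes.

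\paragraph{The critical case.} We prove nothing sharp when $H=1+o(1)$ and the sizes are not spread. In particular, Result~\ref{res:half} places the experiment of \cite{HSV}, with exactly $k$ cliques of size $k$, on the phase boundary at $p=1/2$. Deducing a transition in $p$ at that point also requires the threshold to be strictly monotone in $p$, which our argument does not give.

\paragraph{Smaller cliques.} We expect that \eqref{eq:size} can be weakened to $n_1\ge C_p\log N$.

\end{document}
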